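\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,enumerate,geometry,natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\emph{#1.} }{\hfill$\square$\par\medskip}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A lower bound on the number of firm-copies in every decomposition of a quota-filling path-independent choice function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Neme and Oviedo turn a many-to-one market into a one-to-one market by giving each firm one copy for each linear order in an Aizerman--Malishevski decomposition of its choice function. We ask how few copies are enough. We prove that \emph{every} path-independent firm that fills a quota $q\geq 3$ from $n>q$ workers needs at least $(n/12q)^{q/2-1}/(10\sqrt q)$ copies. For even $q$, a simple choice function attains this bound up to a factor that depends only on $q$. For fixed odd $q$, a gap of order at most $\sqrt n$ remains. Every such firm also needs at least $\binom nq^{c}$ copies, for an absolute constant $c>0$. Finally, for each such firm we construct a market with $3n$ workers in which these bounds hold even if the copies are tailored to that market.
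\end{abstract}

\section{Introduction}

A firm with responsive preferences and quota $q$ can be replaced by $q$ identical copies with one position each, and the stable matchings of the resulting one-to-one market correspond to those of the original market \citep{RS89}. \citet{NO24} propose a counterpart of this construction for path-independent choice functions. By the theorem of \citet{AM81}, such a function selects from each set the best workers of finitely many linear orders \citep[see also][]{CY17}. Neme and Oviedo create one firm-copy for each order, and recover the stable matchings of the original market through a modified notion of stability, called stability*.

The size of their one-to-one market depends on the number of orders, and this number can be large: a responsive firm with quota $q$ that accepts $n>q$ workers needs at least $\binom{n-1}{q-1}$. One might hope that this is a peculiarity of responsive preferences. For instance, a firm that hires the highest and the lowest applicant on some scale fills two positions with two copies, whatever $n$ is. Could a well-designed firm fill $q$ positions with a number of copies that depends only on $q$, or that is at least polynomial in $n$ and $q$?

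We show that it cannot. Suppose that a path-independent firm hires $\min\{q,|S|\}$ workers from each set $S$, where $3\leq q<n$. Then each of its decompositions has at least
\[
\frac{1}{10\sqrt q}\left(\frac{n}{12q}\right)^{q/2-1}
\]
copies (Theorem~\ref{thm:main}). For even $q$ the exponent is exact: the least number $\kappa(n,q)$ of copies among all such firms satisfies
\[
\left(\frac{n}{240q}\right)^{q/2-1}\leq \kappa(n,q)\leq \left(\frac{22n}{q}\right)^{q/2-1}.
\]
For odd $q$ we do not determine the exponent of $n$. It lies between $q/2-1$ and $(q-1)/2$, and between $2/3$ and $1$ when $q=3$. We also prove that $\kappa(n,q)\geq\binom nq^c$ whenever $3\leq q<n$, for an absolute constant $c>0$ (Theorem~\ref{thm:binom}). Thus, every path-independent firm that fills a quota of $n/2$ needs exponentially many copies.

Two plausible ways around these bounds fail. One is to give up reproducing the choice function, and to select copies that only recover the stable matchings of the market at hand. For each firm, we build a market with $3n$ workers in which this saves no copy (Theorem~\ref{thm:market}). The other is to reproduce the choice function only on sets with more than $q$ workers. For fixed $q$, this still takes $\Omega(n^{q/2-1})$ copies (Corollary~\ref{cor:weak}).

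The closest earlier work is by \citet{DDY21}, who study decompositions in the latter, weaker sense. They characterize the size of the smallest decomposition of a given quota-filling function, and show that responsive functions need the most orders. As a bound for all functions, they show that $q$ orders do not suffice when $q>3$ and $n\geq q+2$. A bound of order $\log\log n$ for full decompositions follows from \citet{Spencer71}, since each member of each $q$-set must be best in that set for some order. In the language of convex geometries, the least number of copies is the convex dimension \citep{EJ85,Koshevoy99}. \citet{KT23} give examples with VC-dimension $q$ and convex dimension $\binom{n-1}{q-1}$. Quota-filling functions correspond to the extremal lattices of \citet{AC17}, for which \citet{Chornomaz17} proves a lower bound of about $qn$ on the number of meet-irreducible elements. For fixed $q\geq3$, we raise it to $\Omega(n^{q/2})$, which is tight for even $q$ (Corollary~\ref{cor:irr}).

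Our proof borrows several standard tools. Lemma~\ref{lem:count} is a count familiar from geometric optimization \citep{GW01}. We interpret it as the dimension of a homology space, in the spirit of \citet{ER00}, and take a lexicographically first basis, as in algebraic shifting \citep{BK88}. We then study this basis by random sampling \citep{CS89} and by encoding its elements under a random ordering, an idea from \citet{PPZ99}. The key step is to show that a constant fraction of the basis can be described by one worker, \emph{two} copies, and $O(q)$ further bits. The basis has $\binom{n-2}{q-1}$ elements, which explains the exponent $(q-2)/2$.

Section~\ref{sec:prelim} introduces choice functions, firm-copies and stability*. Section~\ref{sec:results} contains the bounds and their proofs. Section~\ref{sec:final} discusses their scope and what remains open.

\section{Preliminaries}\label{sec:prelim}

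Subsection~\ref{sub:choice} concerns a single firm and its copies. Subsection~\ref{sub:markets} places firms in a market, and is needed only for Theorem~\ref{thm:market}. We write $S+x$ for $S\cup\{x\}$ and $S-x$ for $S\setminus\{x\}$. A $j$-set is a set with $j$ elements.

\subsection{Choice functions and firm-copies}\label{sub:choice}

Let $W$ be a set of $n$ workers. A \textbf{choice function} assigns to each $S\subseteq W$ a set $C(S)\subseteq S$. The workers in $S\setminus C(S)$ are \textbf{rejected} from $S$. The function is \textbf{path-independent} if $C(S\cup S')=C(C(S)\cup S')$ for all $S,S'\subseteq W$. It is then \textbf{substitutable}: a worker rejected from a set is rejected from each of its supersets. The function is \textbf{quota-filling} with quota $q$ if $|C(S)|=\min\{q,|S|\}$ for each $S\subseteq W$ \citep{Alkan01}. If a firm finds some workers unacceptable, our bounds apply with $W$ equal to its set of acceptable workers.

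A \textbf{firm-copy} is a strict preference $P$ over $W\cup\{\emptyset\}$. The set $\max_S P$ consists of the best acceptable worker in $S$, and is empty if there is none. Copies $P_1,\dots,P_k$ form a \textbf{decomposition} of $C$ if
\begin{equation}\label{eq:AM}
C(S)=\bigcup_{j=1}^k\max_S P_j\qquad\text{for each }S\subseteq W.
\end{equation}
A decomposition exists exactly when $C$ is path-independent \citep{AM81}. Let $\boldsymbol{\kappa(C)}$ be the least number of copies in a decomposition of $C$. Let $\boldsymbol{\kappa(n,q)}$ be the minimum of $\kappa(C)$ over all path-independent, quota-filling functions with quota $q$ on $n$ workers. Clearly, $\kappa(n,q)\geq q$ when $n\geq q$.

\begin{definition}
A set $T\subseteq W-w$ is \textbf{safe for $w$} if $w\in C(T+w)$. The number of inclusion-maximal safe sets for $w$ is denoted by $\boldsymbol{\ell(w)}$.
\end{definition}

By substitutability, subsets of safe sets are safe. If $C$ is quota-filling with quota $q$, every subset of $W-w$ with fewer than $q$ workers is safe for $w$.

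\begin{remark}\label{rem:ell}
For each worker $w$ we have $\kappa(C)\geq\ell(w)$. Indeed, by \eqref{eq:AM}, a set is safe for $w$ if and only if some copy accepts $w$ and ranks the whole set below $w$. So each maximal safe set is the set of workers that some copy ranks below $w$.
\end{remark}

The next example shows how the remark is used.

\begin{example}\label{ex}
Let $W=\{1,\dots,5\}$ and $q=3$. Let the firm hire the two highest applicants and the lowest one. The following copies form a decomposition:
\[
P_1:1,2,3,4,5\qquad P_2:4,3,2,1,5\qquad P_3:5,3,2,1,4\qquad P_4:5,4,2,1,3.
\]
The maximal safe sets for worker $2$ are $\{3,4,5\}$, $\{1,5\}$, $\{1,4\}$ and $\{1,3\}$. Hence $\kappa(C)=4$.\hfill$\Diamond$
\end{example}

\subsection{Markets and stability*}\label{sub:markets}

In a \textbf{many-to-one market}, each firm $\varphi$ has a path-independent choice function $C_\varphi$, and each worker strictly ranks the firms and the option $\emptyset$ of staying unmatched. A matching $\mu$ assigns each worker to at most one firm. It is \textbf{stable} if no worker has an unacceptable firm, $C_\varphi(\mu(\varphi))=\mu(\varphi)$ for each firm $\varphi$, and no worker $w$ prefers to $\mu(w)$ a firm $\varphi$ with $w\in C_\varphi(\mu(\varphi)+w)$.

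An \textbf{associated one-to-one market} replaces each firm by finitely many copies. Each worker replaces each firm in her ranking by the block of its copies. \citet{NO24} take the copies from a decomposition. We allow arbitrary copies, and keep their notion of stability.

\begin{definition}\label{def:star}
A one-to-one matching between copies and workers is \textbf{stable*} if:
\begin{enumerate}[(a)]
\item no agent has an unacceptable partner;
\item no matched copy prefers the partner of another copy of its firm to its own partner;
\item there are no copy $f$ and worker $w$ such that $w$ prefers $f$ to her partner, and $f$ prefers $w$ to the partner (possibly $\emptyset$) of every copy of its firm, including itself.
\end{enumerate}
\end{definition}

An associated market \textbf{recovers} the original one if every stable matching of the original market arises from some stable* matching by merging the copies of each firm. This holds when the copies form decompositions \citep[proof of Theorem~3]{NO24}. We do not require the correspondence to be a bijection.

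\section{Results on the number of firm-copies}\label{sec:results}

In Subsection~\ref{sub:essential}, we attach to a choice function a family of pairs whose size depends only on $n$ and $q$. In Subsection~\ref{sub:lower}, we show that many of these pairs have short descriptions, and deduce the lower bounds. Subsection~\ref{sub:upper} gives the upper bound and some consequences. Subsection~\ref{sub:tailored} treats copies designed for a single market.

Throughout the first two subsections, $C$ is path-independent and quota-filling with quota $q$, where $3\leq q<n$, and
\[
b=\binom{n-2}{q-1}.
\]

\subsection{Essential pairs}\label{sub:essential}

For a $(q+1)$-set $A$, let $r(A)$ be the unique worker rejected from $A$. For $U\subseteq W$ and a $q$-set $N\subseteq U$, let
\[
D_U(N)=\{z\in U\setminus N: r(N+z)=z\}.
\]
For each $S\subseteq U$, we have
\begin{equation}\label{eq:interval}
C(S)=N\quad\text{if and only if}\quad N\subseteq S\subseteq N\cup D_U(N).
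\end{equation}
To see this, suppose that $C(S)=N$ and $z\in S\setminus N$. By substitutability, all of $N$ is chosen from $N+z$, so $z\in D_U(N)$. Conversely, if $N\subseteq S\subseteq N\cup D_U(N)$, then every worker of $S\setminus N$ is rejected from $S$, and quota-filling gives $C(S)=N$.

\begin{lemma}\label{lem:count}
Let $U\subseteq W$ with $|U|>q$, and let $0\leq i\leq|U|-q$. Exactly $\binom{|U|-1-i}{q-1}$ of the $q$-sets $N\subseteq U$ have $|D_U(N)|=i$.
\end{lemma}
\begin{proof}
Let $c_i$ be the number of such sets. Counting the $(q+j)$-subsets of $U$ by means of \eqref{eq:interval} gives
\[
\sum_i c_i\binom ij=\binom{|U|}{q+j}\qquad\text{for }j=0,\dots,|U|-q.
\]
This system is triangular with unit diagonal, so its solution does not depend on $C$. We may therefore compute $c_i$ for a firm that hires the $q$ best applicants in a fixed ranking. For that firm, $|D_U(N)|=i$ means that exactly $i$ workers of $U$ lie below the worst member of $N$. The other $q-1$ members can be any of the $|U|-1-i$ workers above it.
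\end{proof}

Next, we interpret the case $i=1$ as a dimension. Consider the vector space over the two-element field with one basis vector $e_T$ for each $(q-1)$-set $T\subseteq W$. For a $q$-set $N$, put $\partial N=\sum_{y\in N}e_{N-y}$. If $z\notin N$, each $(q-1)$-subset of $N+z$ lies in exactly two $q$-subsets of $N+z$. Hence
\begin{equation}\label{eq:exchange}
\partial N=\sum_{y\in N}\partial(N-y+z).
\end{equation}
For $w\in U\subseteq W$, let $Z_w(U)$ be the span of the vectors $\partial N$ over all $q$-sets $N\subseteq U-w$. Let $B_w(U)$ be the span over those $q$-sets $N\subseteq U-w$ that are safe for $w$.

\begin{lemma}\label{lem:dim}
If $U\subseteq W$ and $|U|>q$, then
\[
\sum_{w\in U}\dim\bigl(Z_w(U)/B_w(U)\bigr)=\binom{|U|-2}{q-1}.
\]
\end{lemma}
\begin{proof}
Fix $w\in U$, and call a $q$-set $N\subseteq U-w$ \emph{tight} if $D_U(N)=\{w\}$. By Lemma~\ref{lem:count}, it suffices to prove the following two claims.

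\begin{claim}
The vectors $\partial N$ with $N$ tight span $Z_w(U)$ modulo $B_w(U)$.
\end{claim}

Let $N\subseteq U-w$ be a $q$-set. We use induction on $|D_U(N)|$. If $N$ is safe for $w$ or tight, there is nothing to prove. Otherwise, there is $z\in D_U(N)-w$. By \eqref{eq:exchange}, it suffices to show that each set $N'=N-y+z$ with $y\in N$ satisfies $D_U(N')\subseteq D_U(N)-z$.

Let $x\in D_U(N')$. Since $r(N'+y)=z$, we have $x\neq y$, and so $x\notin N+z$. By substitutability, both $z$ and $x$ are rejected from $N+z+x$. Thus $C(N+z+x)=N$, and \eqref{eq:interval} gives $x\in D_U(N)$.

\begin{claim}
The vectors $\partial N$ with $N$ tight are linearly independent modulo $B_w(U)$.
\end{claim}

Fix a tight set $N$ and $y_0\in N$. Define $\pi:U-w\to N$ by $\pi(y)=y$ for $y\in N$, and $\pi(z)=r(N+z)$ for $z\notin N$. The latter worker belongs to $N$ because $N$ is tight. Let $\theta$ be the linear functional with $\theta(e_T)=1$ if $T\subseteq U-w$ and $\pi(T)=N-y_0$, and $\theta(e_T)=0$ otherwise.

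For a $q$-set $N'\subseteq U-w$, the number of $x\in N'$ with $\pi(N'-x)=N-y_0$ is one if $\pi(N')=N$, two if $\pi(N')=N-y_0$, and zero otherwise. So $\theta(\partial N')=1$ exactly when $\pi(N')=N$. In particular, $\theta(\partial N)=1$.

Suppose that $\pi(N')=N$, and let $S=(N\cup N')+w$. Each $y\in N\setminus N'$ equals $r(N+z)$ for some $z\in N'\setminus N$, and is therefore rejected from $S$. So is $w=r(N+w)$. Hence $C(S)=N'$, and by \eqref{eq:interval} the set $D_U(N')$ contains $w$ and $N\setminus N'$. It follows that $N'$ is not safe for $w$, and that it is not tight unless $N'=N$. Thus $\theta$ vanishes on $B_w(U)$ and on $\partial N'$ for every tight $N'\neq N$. This proves the claim.
\end{proof}

\noindent\textbf{Example~\ref{ex} (continued)} \emph{Take $U=W$. The tight sets are $\{1,3,4\}$ and $\{1,3,5\}$ for worker $2$, and $\{2,4,5\}$ for worker $3$. Their number is $b=\binom32=3$.}\hfill$\Diamond$\medskip

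We now select a different basis. An \textbf{ordering} is a linear order $\prec$ on $W$; it is unrelated to any preference. A $q$-set $N'$ is \textbf{earlier} than another $q$-set $N$ if the first worker of their symmetric difference belongs to $N'$. This is the lexicographic order on $q$-sets.

\begin{definition}
Given an ordering, a pair $(w,N)$ consisting of a worker $w$ and a $q$-set $N\subseteq W-w$ is \textbf{essential} if
\[
\partial N\notin B_w(W)+\operatorname{span}\{\partial N': N'\subseteq W-w\text{ is earlier than }N\}.
\]
\end{definition}

For each $w$, the vectors $\partial N$ with $(w,N)$ essential form a basis of $Z_w(W)$ modulo $B_w(W)$. Also, if $(w,N)$ is essential, then $N$ is not safe for $w$, so $w=r(N+w)$.

For each worker $w$ and each $(q-1)$-set $T\subseteq W-w$, fix a set $F(w,T)\supseteq T$ that is safe for $w$. This selection is arbitrary, but it must not depend on the ordering. Given an ordering and an essential pair $(w,N)$, let $y_1\prec y_2\prec y_3$ be the first three workers of $N$, and put
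\[
F_1=F(w,N-y_1),\qquad F_2=F(w,N-y_2),\qquad m=|F_1\cap F_2|.
\]
Since $N$ is not safe for $w$, we have $y_1\notin F_1$ and $y_2\notin F_2$. Thus $q-2\leq m\leq n-3$.

\begin{lemma}\label{lem:essential}
For each ordering, the following hold.
\begin{enumerate}[(i)]
\item There are exactly $b$ essential pairs. For each $U\subseteq W$ with $|U|\geq2$, at most $\binom{|U|-2}{q-1}$ of them satisfy $N+w\subseteq U$.
\item An essential pair $(w,N)$ remains essential if a worker outside $N$ is moved to a later position.
\item If $(w,N)$ is essential, then $y_1$ is the first worker of $W-w$, $y_2$ is the first worker of $F_1$, and $y_3$ is the first worker of $F_1\cap F_2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The first statement is Lemma~\ref{lem:dim} for $U=W$. The second is trivial if $|U|\leq q$. Otherwise it follows from Lemma~\ref{lem:dim}, because vectors that are independent modulo $B_w(W)$ are independent modulo its subspace $B_w(U)$.

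(ii) Suppose that $N'$ is earlier than $N$ after the move. Then some worker of $N'\setminus N$ precedes all of $N\setminus N'$, and she also did so before the move. So the family of sets earlier than $N$ can only shrink.

(iii) If the statement about $y_i$ fails, there is a worker $z\neq w$ such that $z\prec y_i$ and $z\in F_j$ for each $j<i$. Since $y_j\notin F_j$, we have $z\notin N$. Consider the right-hand side of \eqref{eq:exchange}. If $y=y_j$ with $j<i$, then $N-y+z$ is contained in $F_j$, so it is safe for $w$. For every other $y\in N$, we have $z\prec y$, so $N-y+z$ is earlier than $N$. Hence $(w,N)$ is not essential, a contradiction.
\end{proof}

\subsection{The lower bounds}\label{sub:lower}

By Lemma~\ref{lem:essential}(iii), once the ordering is given, an essential pair is determined by $w$, $F_1$, $F_2$, and the subset $N-y_1-y_2$ of $F_1\cap F_2$. To make use of this, we show that $F_1\cap F_2$ is often small.

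Draw an ordering uniformly at random, and then draw one of its $b$ essential pairs uniformly at random. Unless stated otherwise, probabilities and expectations refer to this experiment. Let $p\in\{3,\dots,n\}$ be the position of $y_3$ in the ordering of $W$. The next lemma says that a large intersection forces $y_3$ to come early on average.

\begin{lemma}\label{lem:early}
We have $\E[p]\leq 3(n+1)\,\E\bigl[1/(m+3)\bigr]$.
\end{lemma}
\begin{proof}
Condition throughout on a value of $(w,N,y_1,y_2,y_3)$ that has positive probability. This fixes $F_1$, $F_2$ and $m$. All orderings have the same number of essential pairs. So the ordering is now uniform among those for which $(w,N)$ is essential and $N$ begins with $y_1,y_2,y_3$.

Let $Y$ be the set of the $n-m-2$ workers outside $(F_1\cap F_2)\cup\{y_1,y_2\}$. It is disjoint from $N$. By Lemma~\ref{lem:essential}(iii), exactly $p-3$ workers of $Y$ precede $y_3$.

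Fix $z\in Y$, and let $p_z$ be the position of $y_3$ in the induced ordering of $W-z$. Given that induced ordering, there are $n$ places in which to insert $z$, and the first $p_z$ of them put $z$ before $y_3$. By Lemma~\ref{lem:essential}(ii), the places compatible with our conditioning form a final segment, and they are equally likely. So $z$ precedes $y_3$ with conditional probability at most $p_z/n$.

We have $p_z=p-1$ if $z\prec y_3$, and $p_z=p$ otherwise. Summing over $z\in Y$ gives
\[
\E[p-3]\leq\frac1n\,\E\Bigl[\sum_{z\in Y}p_z\Bigr]=\frac1n\,\E\bigl[(n-m-2)p-(p-3)\bigr].
\]
This rearranges to $\E[p]\leq3(n+1)/(m+3)$. Averaging over the conditioning proves the lemma.
\end{proof}

On the other hand, $y_3$ cannot come early too often, because some set of workers would then contain more essential pairs than Lemma~\ref{lem:essential}(i) allows. This leads to the central estimate.

\begin{lemma}\label{lem:small}
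We have $\Pr[m\leq12q-3]\geq1/100$.
\end{lemma}
\begin{proof}
Let $h=(q-1)/(n-2)$. We begin with a bound that holds for every ordering.

\begin{claim}\label{claim:late}
Fix an ordering and an integer $s\geq3$ such that $x=(s-2)h\leq1$. Then at most $xe^{1-x}b$ essential pairs have $p\leq s$.
\end{claim}

Let $b_s$ be the number of these pairs, and let $I$ consist of the first $s$ workers. Form a random set $U$ by taking all of $I$, and each other worker independently with probability $x$. If $p\leq s$, at least three of the $q+1$ workers of $N+w$ lie in $I$. So $N+w\subseteq U$ with probability at least $x^{q-2}$. By Lemma~\ref{lem:essential}(i),
\[
b_s\,x^{q-2}\leq\E_U\binom{|U|-2}{q-1}=\sum_T x^{|T\setminus I|}=b\,x^{q-1}\,\E_T\bigl[x^{-|T\cap I|}\bigr].
\]
Here $T$ ranges over the $b$ sets of $q-1$ workers that avoid the first two workers, and $\E_T$ is the average over these sets.

Let $\rho=(s-2)/(n-2)$ and $t=1/x-1\geq0$. For each $i\geq0$, we have $\E_T\binom{|T\cap I|}{i}\leq\binom{q-1}{i}\rho^i$. The binomial theorem then gives
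\[
\E_T\bigl[(1+t)^{|T\cap I|}\bigr]\leq(1+t\rho)^{q-1}\leq e^{tx}=e^{1-x}.
\]
This proves the claim.

Now let $g(x)=1-xe^{1-x}$ for $0\leq x\leq1$, and $g(x)=0$ for $x>1$. This function is nonincreasing, and its integral is $3-e>0.28$. By Claim~\ref{claim:late} and the fact that $p\geq3$, we have $\Pr[p>s]\geq g((s-2)h)$ for each integer $s\geq2$. Therefore,
\[
\E[p]=\sum_{s\geq0}\Pr[p>s]\geq2+\sum_{j\geq0}g(jh)\geq2+\frac{0.28}{h}\geq\frac{0.28\,(n+1)}{q}.
\]
Using Lemma~\ref{lem:early} and $m+3>q$, we obtain
\[
\frac{0.28}{3q}\leq\E\Bigl[\frac1{m+3}\Bigr]\leq\frac{\Pr[m+3\leq12q]}{q}+\frac1{12q}.
\]
Since $0.28/3-1/12=1/100$, the lemma follows.
\end{proof}

For the rest of this subsection, take each $F(w,T)$ to be a \emph{maximal} safe set for $w$. There are then at most $\ell(w)^2$ possibilities for $(F_1,F_2)$. The description of essential pairs given at the start of the subsection shows that, for each integer $M\geq q-2$,
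\begin{equation}\label{eq:encode}
b\,\Pr[m\leq M]\leq\binom{M}{q-2}\sum_{w\in W}\ell(w)^2.
\end{equation}
We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $3\leq q<n$. Every path-independent, quota-filling choice function $C$ with quota $q$ on $n$ workers satisfies
\[
\kappa(C)\geq\max_{w\in W}\ell(w)\geq\frac1{10\sqrt q}\left(\frac{n}{12q}\right)^{q/2-1}.
\]
\end{theorem}
\begin{proof}
The first inequality is Remark~\ref{rem:ell}. The second is trivial if $n<12q$, since $\ell(w)\geq1$. If $n\geq12q$, then Lemma~\ref{lem:small} and \eqref{eq:encode} give
\[
100\sum_{w\in W}\ell(w)^2\geq\frac{\binom{n-2}{q-1}}{\binom{12q-3}{q-2}}
=\frac{n-2}{q-1}\prod_{i=3}^{q}\frac{n-i}{12q-i}\geq\frac nq\left(\frac{n}{12q}\right)^{q-2}.
\]
Divide by $100n$ and take square roots.
\end{proof}

Theorem~\ref{thm:main} is uninformative when the quota is a large fraction of the number of workers. The following bound covers that range too. We make no attempt to optimize the constant.

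\begin{theorem}\label{thm:binom}
There is an absolute constant $c>0$ such that $\kappa(n,q)\geq\binom nq^{c}$ whenever $3\leq q<n$.
\end{theorem}
\begin{proof}
Write $k=\kappa(C)$ and $d=n-q$, and recall that $k\geq q\geq3$. In each of three cases, we bound $\binom nq$ by a fixed power of $k$.
\begin{enumerate}[(i)]
\item $\boldsymbol{n\geq24q.}$ Let $t=n/(12q)\geq2$. Since $10\sqrt q\leq k^3$ and $q/2-1\geq q/6$, Theorem~\ref{thm:main} gives $k^4\geq t^{q/6}$. Hence $\binom nq\leq(12et)^q\leq t^{7q}\leq k^{168}$.

\item \textbf{$\boldsymbol{n<24q}$ and $\boldsymbol{d<400.}$} Here $n\leq k^4$, so $\binom nq\leq n^d\leq k^{1600}$.

\item \textbf{$\boldsymbol{n<24q}$ and $\boldsymbol{d\geq400.}$} An essential pair is determined by the set $N+w$, because $w=r(N+w)$. If $p=3$, this set contains the first three workers. So $\Pr[p=3]\leq\binom{n-3}{q-2}/b=(q-1)/(n-2)$.

Let $v=n-2-m$, so that $0\leq v\leq d$. By Lemma~\ref{lem:early},
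\[
\frac{d-1}{n-2}\leq\E[p]-3\leq3\,\E\Bigl[\frac{v}{m+3}\Bigr]\leq\frac{3\,\E[v]}{q}.
\]
Thus $\E[v]\geq(d-1)/72\geq d/100$. It follows that $\Pr[v\geq v_0]\geq1/200$, where $v_0=\lceil d/200\rceil$. Apply \eqref{eq:encode} with $M=n-2-v_0$, and use $b\geq\binom{n-3}{q-2}$:
\[
200\,nk^2\geq\frac{\binom{n-3}{q-2}}{\binom{n-2-v_0}{q-2}}
=\prod_{j=n-1-v_0}^{n-3}\Bigl(1+\frac{q-2}{j-q+2}\Bigr)\geq\Bigl(1+\frac q{3d}\Bigr)^{d/400}.
\]
The last step holds because the product has $v_0-1\geq d/400$ factors.

Let $\alpha=1+q/(3d)$. Then $\alpha^3\geq n/d$. Also $\alpha^{70}\geq e$, since $\alpha>1+1/69$. Hence
\[
\binom nq\leq\Bigl(\frac{en}{d}\Bigr)^d\leq\alpha^{73d}\leq(200\,nk^2)^{73\cdot400}.
\]
Finally, $200\,nk^2\leq4800\,k^3\leq k^{11}$.
\end{enumerate}
The three cases together prove the theorem.
\end{proof}

For $q=3$, Theorem~\ref{thm:main} gives a bound of order $\sqrt n$. A further use of linear independence improves it.

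\begin{theorem}\label{thm:three}
For each $n\geq5$, we have $\kappa(n,3)\geq\bigl((n-5)/4\bigr)^{2/3}$.
\end{theorem}
\begin{proof}
Fix an ordering, and a worker $w$ for whom the number $\beta$ of essential pairs $(w,N)$ is at least $b/n\geq(n-5)/2$. Write $[x,y]=e_{\{x,y\}}$ for $x\neq y$, and $[x,x]=0$. If $x,y,z$ lie in a common safe set for $w$, then $[x,y]\equiv[x,z]+[z,y]$ modulo $B_w(W)$.

Let $G$ be a maximal safe set for $w$. Pick $x_0\in G$, and pick $x_F\in F\cap G$ for each maximal safe set $F$ that meets $G$. If $(w,N)$ is essential and $y_3\in G$, then
\begin{align*}
[y_2,y_3]&\equiv[y_2,x_{F_1}]+[x_{F_1},x_0]+[x_0,y_3],\\
[y_1,y_3]&\equiv[y_1,x_{F_2}]+[x_{F_2},x_0]+[x_0,y_3].
\end{align*}
Consequently,
\[
\partial N\equiv\bigl([y_1,y_2]+[y_2,x_{F_1}]+[x_{F_1},x_0]\bigr)+\bigl([y_1,x_{F_2}]+[x_{F_2},x_0]\bigr).
\]
By Lemma~\ref{lem:essential}(iii), the first term depends only on $F_1$, and the second only on $F_2$. So, modulo $B_w(W)$, these vectors $\partial N$ lie in a space of dimension at most $2\ell(w)$. They are independent, and hence at most $2\ell(w)$ essential pairs $(w,N)$ have $y_3\in G$.

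Any two workers other than $w$ lie in a common maximal safe set $G$. Applying this to the third workers of any two essential pairs for $w$ gives $\beta^2\leq\ell(w)\,(2\ell(w))^2$. Thus $\kappa(C)\geq\ell(w)\geq(\beta/2)^{2/3}$.
\end{proof}

\subsection{A firm with few copies}\label{sub:upper}

A direct generalization of Example~\ref{ex} shows that, for even $q$, the exponent in Theorem~\ref{thm:main} cannot be raised.

\begin{theorem}\label{thm:upper}
If $2\leq q<n$, then
\[
\kappa(n,q)\leq\binom{n}{\lceil q/2\rceil-1}+\binom{n}{\lfloor q/2\rfloor-1}.
\]
\end{theorem}
\begin{proof}
Let $W=\{1,\dots,n\}$, $a=\lceil q/2\rceil$ and $a'=\lfloor q/2\rfloor$. The firm hires $w$ from $S$ if fewer than $a$ members of $S$ are higher than $w$, or fewer than $a'$ are lower. This function is quota-filling with quota $q$.

For each $(a-1)$-set $H$, create a copy that lists $W\setminus H$ in decreasing order, followed by $H$. For each $(a'-1)$-set $H$, create a copy that lists $W\setminus H$ in increasing order, followed by $H$. Every copy accepts all workers.

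The best worker of any copy in a nonempty set $S$ is hired. This is immediate if $S\not\subseteq H$, and otherwise all of $S$ is hired. Conversely, suppose that fewer than $a$ members of $S$ are higher than $w\in S$. Take an $(a-1)$-set $H\subseteq W-w$ that contains them. Then $w$ is best in $S$ for the corresponding decreasing copy. The other case is symmetric. So \eqref{eq:AM} holds, and in particular the function is path-independent.
\end{proof}

\begin{corollary}\label{cor:even}
For each even $q\geq4$ and each $n>q$,
\[
\left(\frac{n}{240q}\right)^{q/2-1}\leq\kappa(n,q)\leq\left(\frac{22n}{q}\right)^{q/2-1}.
\]
\end{corollary}
\begin{proof}
Let $j=q/2-1\geq q/4$. The lower bound follows from Theorem~\ref{thm:main} and $10\sqrt q\leq20^j$. The upper bound follows from Theorem~\ref{thm:upper} and $2\binom nj\leq(2en/j)^j\leq(8en/q)^j$.
\end{proof}

Theorem~\ref{thm:main} bounds the number of maximal safe sets of one worker. It also yields a bound on their total number.

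\begin{corollary}\label{cor:irr}
Fix $q\geq3$. The minimum of $\sum_{w\in W}\ell(w)$ over all path-independent, quota-filling functions with quota $q$ on $n$ workers is $\Omega(n^{q/2})$. For even $q$, it is $\Theta(n^{q/2})$.
\end{corollary}
\begin{proof}
Restrict $C$ to a set $U$ of $\lceil n/2\rceil$ workers with the smallest values of $\ell$. Each maximal safe set of the restriction is the intersection with $U$ of a maximal safe set of $C$, for the same worker. By Theorem~\ref{thm:main}, some $w\in U$ therefore has $\ell(w)=\Omega(n^{q/2-1})$, and so does every worker outside $U$. The upper bound follows from Remark~\ref{rem:ell} and Theorem~\ref{thm:upper}.
\end{proof}

This corollary can be read in terms of lattices. The $(n,q+1)$-extremal lattices are the convex geometries on $n$ points with VC-dimension $q$ and $\sum_{i\leq q}\binom ni$ closed sets \citep{AC17,Chornomaz18}. The map $C$ that sends a set to its extreme points is path-independent \citep{Koshevoy99}. It sends closed sets injectively to sets of size at most $q$, so the count of closed sets says exactly that $C$ fixes every such set, that is, that $C$ is quota-filling. The meet-irreducible elements are the maximal closed sets that avoid a point, each for exactly one point \citep{EJ85}. Their number is thus $\sum_w\ell(w)$.

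We next turn to the weaker notion of decomposition used by \citet{DDY21}.

\begin{corollary}\label{cor:weak}
Fix $q\geq3$, and let $C$ be path-independent and quota-filling with quota $q$ on $n$ workers. If $k$ linear orders on $W$ satisfy the equality in \eqref{eq:AM} for every $S$ with $|S|>q$, then $k=\Omega(n^{q/2-1})$.
\end{corollary}
\begin{proof}
We may assume that $n$ is large. Let $L_j(w)$ be the set of workers below $w$ in the $j$-th order. It is safe for $w$: by hypothesis if it has at least $q$ workers, and by quota-filling otherwise. For a $(q-1)$-set $T\subseteq W-w$, call $(w,T)$ \emph{uncovered} if $T$ lies in no $L_j(w)$.

If $(w,T)$ is uncovered, then $r(T+w+z)=w$ for each $z\notin T+w$. So the set $T+w$ determines $w$, and $D_W(T+w)=\emptyset$. By Lemma~\ref{lem:count}, there are at most $\binom{n-1}{q-1}=\frac qn\binom nq$ uncovered pairs.

Let $n'=\lfloor n/(400q)\rfloor$ and $b'=\binom{n'-2}{q-1}\geq\frac{q}{2n'}\binom{n'}{q}$. By averaging, there is an $n'$-set $U$ for which the number $u$ of uncovered pairs with $T+w\subseteq U$ satisfies
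\[
u\leq\frac qn\binom{n'}q\leq\frac{b'}{200q}.
\]
Apply Lemma~\ref{lem:small} to the restriction of $C$ to $U$. Take $F(w,T)=T$ if $(w,T)$ is uncovered, and otherwise take a set $L_j(w)\cap U$ that contains $T$.

Since $y_1$ is the first worker of $U-w$, at most $u$ essential pairs have $(w,N-y_1)$ uncovered. If $(w,N-y_2)$ is uncovered, then $N-y_2$ contains that first worker. A given $(q-1)$-subset of $U-w$ does so with probability $(q-1)/(n'-1)$, and there are fewer than $n'$ choices for $y_2$. So the expected number of essential pairs of these two kinds is at most $qu\leq b'/200$.

Hence, for some ordering, at least $b'/200$ essential pairs have $m\leq12q-3$ and have both $F_1$ and $F_2$ of the form $L_j(w)\cap U$. Counting them as in \eqref{eq:encode} gives $b'/200\leq n'k^2\binom{12q-3}{q-2}$, which proves the corollary.
\end{proof}

\subsection{Copies tailored to a single market}\label{sub:tailored}

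So far, the copies have had to reproduce the choice function. In a given market, one only wants them to recover the stable matchings. The following theorem shows that this can be just as demanding.

\begin{theorem}\label{thm:market}
Let $C$ be a path-independent choice function on a set $W$ of $n$ workers. There is a many-to-one market with $3n$ workers and $2n+1$ firms, including a firm $\varphi$ with $C_\varphi(S)=C(S\cap W)$, such that every associated one-to-one market that recovers it has at least $\kappa(C)$ copies of $\varphi$.
\end{theorem}
\begin{proof}
For each $w\in W$, add two workers $u_w,v_w$ and two firms $g_w,h_w$. Firm $g_w$ hires only $u_w$ if she is available. Otherwise, it hires all available workers among $v_w$ and $w$. This function is path-independent, since the lists $u_w,v_w$ and $u_w,w$ decompose it. Firm $h_w$ has one position. Its preferences and those of the workers, listing only acceptable partners, are
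\[
P_{h_w}:v_w,u_w\qquad P_{u_w}:h_w,g_w\qquad P_{v_w}:g_w,h_w\qquad P_w:g_w,\varphi.
\]
For each $S\subseteq W$, define a matching $\mu_S$ by $\mu_S(\varphi)=C(S)$ and
\[
\bigl(\mu_S(g_w),\mu_S(h_w)\bigr)=
\begin{cases}
(\{u_w\},\{v_w\})&\text{if }w\in S,\\
(\{v_w,w\},\{u_w\})&\text{if }w\notin S.
\end{cases}
\]

\begin{claim}
Each matching $\mu_S$ is stable.
\end{claim}

No worker has an unacceptable firm, and no firm wishes to drop a worker. If $w\in S$, neither $g_w$ nor $h_w$ would hire another worker. If $w\notin S$, the workers $u_w$, $v_w$ and $w$ have their first choices. So a blocking pair would have to consist of $\varphi$ and some $w\in S\setminus C(S)$. But path-independence gives $C(C(S)+w)=C(S)$ for such a worker.

\begin{claim}
If an associated market recovers this market, then the copies of $\varphi$, restricted to $W$, form a decomposition of $C$.
\end{claim}

Let $P_1,\dots,P_k$ be these copies. Fix $S\subseteq W$ and a stable* matching from which $\mu_S$ arises. The workers of $S\setminus C(S)$ are unmatched and accept every copy of $\varphi$. If one of them belonged to $\max_SP_j$, she and copy $j$ would violate Definition~\ref{def:star}(c). Hence $\max_SP_j\subseteq C(S)$ for each $j$.

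Conversely, let $w\in C(S)$ be matched to copy $j$. By (a), the set $\max_SP_j$ is nonempty. Its member belongs to $C(S)$, so she is the partner of a copy of $\varphi$. By (b), she is $w$. Thus \eqref{eq:AM} holds, and $k\geq\kappa(C)$.
\end{proof}

In particular, Theorems~\ref{thm:main}, \ref{thm:binom} and~\ref{thm:three} bound the size of every associated market that recovers this market, whenever $C$ satisfies their hypotheses.

\section{Final remarks}\label{sec:final}

A quota of one or two can be filled with as many copies as positions. From a quota of three onwards, the number of copies grows with a power of the number of workers, however the firm makes its path-independent choices. This also matters for algorithms whose input is a decomposition. \citet{FZ23} observe that such an input may have exponential size. By Theorem~\ref{thm:binom}, it always does for a quota-filling firm whose ratio $q/n$ is bounded away from $0$ and $1$.

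The cost comes from filling the quota exactly. Any $q$ copies define a firm that never hires more than $q$ workers. For fixed $q$, the construction in \citet{Spencer71} gives $O(\log\log n)$ copies that always hire at least $\min\{q,|S|\}$ workers from $S$. Nor does the Law of Aggregate Demand, which asks that $|C(S)|$ be monotone in $S$, force many copies: it holds for any $q$ copies with disjoint sets of acceptable workers. The auxiliary firms $g_w$ in Theorem~\ref{thm:market} violate this law, so that theorem makes no claim about markets in which every firm satisfies it.

The main open question concerns odd quotas. For fixed odd $q\geq5$, our bounds on $\kappa(n,q)$ have orders $n^{q/2-1}$ and $n^{(q-1)/2}$. For $q=3$, they have orders $n^{2/3}$ and $n$. We conjecture that the upper bound has the correct order in each case.

\end{document}
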